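# Forward and Time-Reversed Determinacy Force an Approximate Stationary Turnpike in Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-field game (MFG) has two infinite-horizon versions. The forward problem prescribes an initial distribution, while the mean-field terminal value problem (MFTVP) of Aydın, Başar and Saldi prescribes a terminal value and has an infinite past. We consider finite-state, finite-action MFGs with continuous data, either discounted or average-cost under minorization. We prove that either one of the two problems has a connected continuum of solutions for some datum, or a single stationary equilibrium is a turnpike for all initial distributions and terminal values. Here the turnpike may be joined and left with arbitrarily small errors in the equilibrium equations. No monotonicity, smallness or regularization is assumed. Examples show that neither problem can be omitted and that the errors cannot be removed.

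For exact equilibria, we show that the set of two-sided infinite equilibria always has a shift-invariant connected component that some equilibrium of every long finite-horizon game follows. If that set is totally disconnected, the component is a stationary equilibrium. If the game is regularized, both problems are uniquely solvable, and one stationary equilibrium is hyperbolic, then all finite-horizon equilibria approach it exponentially fast. The first result also holds for discounted second-order MFGs on the torus with a quadratic Hamiltonian and a continuous, spatially Lipschitz coupling.

## 1 Introduction

### 1.1 Motivation and the Formulation of the Problem

A stationary mean-field equilibrium (MFE) is meant to describe a population that has been playing for a long time. Brouwer's theorem provides one, but does not say whether a population that starts elsewhere can reach it. Approximating stationary MFEs by finite-horizon MFEs requires a statement of this kind, known as a turnpike theorem.

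Aydın, Başar and Saldi [1] approached this question through the MFTVP. It fixes a terminal $Q$-function and asks for an equilibrium on the negative integers, called a time-reversed mean-field equilibrium (TRMFE). They showed that if the TRMFE is unique for every terminal $Q$-function, then the last stages of suitably terminated finite-horizon MFEs accumulate at stationary MFEs. Their sufficient condition for uniqueness requires small Lipschitz constants.

This suggests that the multiplicity of infinite-horizon solutions governs long-run behavior, whatever the reason for that multiplicity. We therefore ask:

- **Q1)** Does the mere absence of a continuum of infinite-horizon solutions force some stationary MFE to be reachable from all data?
- **Q2)** Which turnpike statement holds for every game?

The forward problem alone cannot give a positive answer to Q1, since a game with a unique forward equilibrium can have several traps. The MFTVP alone cannot either. We show that the two together do.

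### 1.2 Literature Review

**Discrete-time MFGs.** We use the framework of [3]. Stationary regularized MFEs can be computed under contraction conditions [4], and the problem is PPAD-complete for general Lipschitz data [5]. Finite-horizon approximations are studied in [1, 2].

**Turnpike theorems.** Global turnpike theorems for MFGs are known under Lasry–Lions monotonicity [6, 7], mild violations of it [8], displacement monotonicity [9], and weak interactions [10]. For discounted potential games on the torus, limit points of equilibria are stationary [11]. There are also local results near a stable stationary solution, such as [12]. These works use structure in the costs and obtain strong conclusions. We are not aware of a global result that assumes no such structure.

**Indeterminacy.** The relation between continua of equilibria and the eigenvalues at a steady state is classical [13, 14]. So is the distinction between outcomes selected by history and by expectations [15]. The local part of Theorem 4 is this eigenvalue count.

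**Topological methods.** Selecting components of equilibria that survive perturbation is familiar from [16]. We also borrow the following ideas:

- chain recurrence, from Conley [17];
- concatenation of orbit segments by degree, as in [18];
- divisibility of the index under a cyclic symmetry, as in [19];
- general position arguments from dimension theory [20].

The trace argument in Lemma 5 adapts Schramm's theorem that no finitely dependent proper coloring of $\mathbb Z$ is hidden Markov [21, Proposition 3].

### 1.3 Contributions

1. We answer Q1. If neither infinite-horizon problem has a connected continuum of solutions, then one stationary MFE is an approximate turnpike for all data (Theorem 1). Theorem 5 is a continuous-time version for a class of second-order MFGs.
2. We answer Q2 with an exact turnpike theorem in which the turnpike is a connected invariant set (Theorem 2). Unless the number of equilibria grows exponentially with the horizon, some infinite-horizon equilibrium converges to this set from every datum (Theorem 3).
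3. We show what uniqueness of the TRMFE implies in a regularized game with unique forward equilibria. If one stationary MFE is hyperbolic, then it is the only one, and it attracts all equilibria exponentially fast (Theorem 4).

Theorems 1, 2, 3 and 5 assert the existence of suitable flows. They do not describe every equilibrium, and they give neither rates nor an efficient algorithm.

## 2 Discrete-Time Mean-Field Games

The following assumption is in force throughout, except in Theorem 5.

**Assumption 1.** The state space $X$ and the action space $A$ are finite. The cost $c(x,a,\mu)$ and the kernel $p(\cdot\mid x,a,\mu)$ are continuous in $\mu\in\mathcal P(X)$. The regularizer $\Omega:\mathcal P(A)\to\mathbb R$ is continuous and convex, with weight $\rho\ge0$. One of the following holds.

- *Discounted cost:* $\beta\in(0,1)$ and $\tilde p=p$.
- *Average cost:* $\beta=1$ and $\tilde p=p-\lambda$, where $\lambda$ is a nonzero measure with $p(\cdot\mid x,a,\mu)\ge\lambda$ for all $(x,a,\mu)$.

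For a continuation value $v\in\mathbb R^X$, a mixed action $u$, and a policy $\pi\in\Pi:=\mathcal P(A)^X$, set

$$Q_{\mu,v}(x,u)=\sum_a u(a)\Big[c(x,a,\mu)+\beta\sum_y v(y)\tilde p(y\mid x,a,\mu)\Big]+\rho\Omega(u),$$

$$H_1(\mu,v)(x)=\min_u Q_{\mu,v}(x,u),\qquad H_2(\mu,\pi)=\sum_{x,a}p(\cdot\mid x,a,\mu)\pi(a\mid x)\mu(x).$$

Fix a nonempty compact convex set $\mathcal V\subset\mathbb R^X$ that every $H_1(\mu,\cdot)$ maps into itself. A large cube will do. Put

$$Z=\mathcal P(X)\times\Pi\times\mathcal V,\qquad D=\mathcal P(X)\times\mathcal V.$$

A point $w=(\mu,\pi,v)\in Z$ is a *stage*. It is *optimal* if $\pi(\cdot\mid x)$ minimizes $Q_{\mu,v}(x,\cdot)$ for every $x$. For two stages $w,w'$, define

$$H(w,w')=\big(H_2(\mu,\pi),H_1(\mu',v')\big)\in D,\qquad e(w,w')=(\mu',v)-H(w,w').$$

We measure the residual $e$ by the larger of the $\ell^1$ norm of its first component and the uniform norm of its second.

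**Definition 1.** Let $I\subset\mathbb Z$ be an interval. A sequence of optimal stages $(w_t)_{t\in I}$ is an *equilibrium* if $e(w_t,w_{t+1})=0$ whenever $t,t+1\in I$. It is an *$\varepsilon$-flow* if instead $|e(w_t,w_{t+1})|<\varepsilon$. When $I=\{0,\dots,T\}$, its *data* are $(\mu_0,v_T)\in D$. A *stationary MFE* is an optimal stage $w$ with $e(w,w)=0$.

We use three solution sets.

- $\mathcal F(\mu)$ consists of the *forward equilibria*, those on $\{0,1,\dots\}$ with $\mu_0=\mu$.
- $\mathcal B(v)$ consists of the *TRMFEs*, those on $\{\dots,-2,-1\}$ with $v_{-1}=v$. A terminal $Q$-function in [1] enters through $v=\min_uQ(\cdot,u)$.
- $\mathcal E$ consists of the *entire equilibria*, those on $\mathbb Z$.

These sets are compact in the product topology. They are nonempty by Brouwer's theorem, applied to the map of Section 5, and a diagonal argument.

**Definition 2.** The forward problem is *determinate* if every $\mathcal F(\mu)$ is totally disconnected, that is, has no connected subset with more than one point. The MFTVP is *determinate* if every $\mathcal B(v)$, $v\in\mathcal V$, is totally disconnected.

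Determinacy allows countably many solutions, and even a Cantor set of them.

Let $\sigma$ be the shift on $Z^{\mathbb Z}$, and fix a metric for the product topology. We regard shorter sequences as elements of $Z^{\mathbb Z}$ by padding them with a fixed stage.

**Definition 3.**

(a) A stationary MFE $w^*$ is an *approximate turnpike* if for every $\varepsilon>0$ there is $m$ with the following property. For all $T\ge2m$ and all data in $D$, some $\varepsilon$-flow with these data satisfies $w_t=w^*$ for $m\le t\le T-m$.

(b) A nonempty closed set $K\subset\mathcal E$ is an *exact turnpike* if for every $\varepsilon>0$ there is $m$ with the following property. For all $T\ge 2m$ and all data in $D$, some equilibrium with these data satisfies $\operatorname{dist}(\sigma^tw,K)\le\varepsilon$ for $m\le t\le T-m$.

## 3 Main Results

**Theorem 1.** If the forward problem and the MFTVP are both determinate, then some stationary MFE is an approximate turnpike.

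*Proof.* See Section 6. ∎

Equivalently, suppose that no stationary MFE is an approximate turnpike, for example because the game has two traps or an attracting cycle. Then some $\mathcal F(\mu)$ or some $\mathcal B(v)$ contains a nontrivial connected continuum.

**Remark 1.** Suppose that the maps $H_2(\cdot,\pi)$ are $\ell^1$-contractions with a common modulus $\kappa<1$, as they are when $K_{\mathrm D}<1$ in [1]. Then an $\varepsilon$-flow gives an approximate MFE in the usual sense.

Indeed, its policies generate a true population flow within $\varepsilon/(1-\kappa)$ of $(\mu_t)$. Against that flow, both the optimal values and the values of these policies obey contractive backward recursions. The sequence $(v_t)$ satisfies both recursions up to an error that vanishes with $\varepsilon$. The gain from deviating therefore vanishes with $\varepsilon$, uniformly in $T$.

The next two results need no determinacy and involve no errors.

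**Theorem 2.** Some connected component $K$ of $\mathcal E$ satisfies $\sigma K=K$ and is an exact turnpike. In particular, if $\mathcal E$ is totally disconnected, then some stationary MFE is an exact turnpike.

**Theorem 3.** At least one of the following holds.

1. There is $L$ such that, for all $T$ and all data, the game on $\{0,\dots,T\}$ has at least $2^{\lfloor T/L\rfloor}$ equilibria. Moreover, every $\mathcal F(\mu)$ and every $\mathcal B(v)$ is uncountable.
2. The component $K$ of Theorem 2 can be chosen so that every $\mathcal F(\mu)$ contains an equilibrium with $\operatorname{dist}(\sigma^tw,K)\to0$ as $t\to\infty$, and every $\mathcal B(v)$ contains one with $\operatorname{dist}(\sigma^tw,K)\to0$ as $t\to-\infty$.

*Proof of Theorems 2 and 3.* See Section 7. ∎

Uniqueness of the TRMFE for a single terminal value already excludes the first alternative.

**Remark 2.** The proof of Theorem 2 allows the data to depend continuously on the flow. It therefore covers the terminal invariance condition of [1], which reads $v_T=H_1(\mu_T,v_T)$.

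Now let $\rho>0$ and let $\Omega$ be strictly convex. An optimal stage is then a continuous function of $z=(\mu,v)$, so we may write $e=e(z,z')$. We call a stationary MFE $z^*$ *hyperbolic* if it lies in the relative interior of $D$, the map $e$ is $C^1$ near $(z^*,z^*)$, and at that point

$$\det(\partial_ze+\zeta\,\partial_{z'}e)\neq0\quad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1 .$$

**Theorem 4.** Let $\rho>0$ and let $\Omega$ be strictly convex. Suppose that every $\mathcal F(\mu)$ and every $\mathcal B(v)$ is a singleton, and that some stationary MFE $z^*$ is hyperbolic. Then $z^*$ is the only entire equilibrium, and hence the only stationary MFE. There are $C<\infty$ and $\theta\in(0,1)$ such that every equilibrium on $\{0,\dots,T\}$ satisfies

$$|z_t-z^*|\le C\,\theta^{\min\{t,\,T-t\}}.$$

*Proof.* See Section 8. ∎

Thus, if such a game has several stationary MFEs and one of them is hyperbolic, the uniqueness hypothesis of [1] can hold only if forward uniqueness fails.

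Finally, consider the following system on the torus $\mathbb T^d$, with discount rate $r>0$:

$$-\partial_tu-\Delta u+ru+\tfrac12|Du|^2=f(x,m_t),\qquad \partial_tm-\Delta m-\operatorname{div}(mDu)=0. \tag{1}$$

Assume that $f$ is continuous on $\mathbb T^d\times\mathcal P(\mathbb T^d)$, with the weak topology on measures, that $|f|\le C_f$, and that $f$ is $C_f$-Lipschitz in $x$. Let $\mathcal V$ be the set of functions whose uniform norm and Lipschitz constant are at most $C_f/r$.

Solutions are continuous paths in $\mathcal P(\mathbb T^d)\times\mathcal V$, with the Wasserstein-1 and uniform distances. Determinacy is defined as before, for solutions on $[0,\infty)$ and on $(-\infty,0]$ under locally uniform convergence.

**Theorem 5.** Suppose that both problems for (1) are determinate. Then (1) has a stationary solution with the following property. For every $\varepsilon>0$ there is $T_0$ such that, for all $T>2T_0$ and all $(m_0,u_T)\in\mathcal P(\mathbb T^d)\times\mathcal V$, some piecewise solution with these data equals the stationary solution on $(T_0,T-T_0)$. Its jumps are finite in number, and their sizes sum to less than $\varepsilon$ on every time interval of length one.

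*Proof.* See Section 9. ∎

## 4 A Family of Examples

Let $A=\{0,1\}$, $X=\{0,1\}^2$ and $\beta\in(0,1)$. Action $a$ moves the state $(x_1,x_2)$ to $(a,x_1)$. Write $\bar\mu=\mu(x_1=1)$. Given continuous $f,g,h:[0,1]\to[0,1]$, set

$$c(x,a,\mu)=-af(\bar\mu)-\beta^{-1}x_1g(\bar\mu)-\beta^{-2}x_2h(\bar\mu),\qquad \rho\Omega(u)=\tfrac12u(1)^2 .$$

Let $\mathcal V$ consist of the functions $b^0-\beta^{-1}b^1x_1-\beta^{-2}b^2x_2$ with $|b^0|\le3/(1-\beta)$, $|b^1|\le2$ and $|b^2|\le1$. Write $[\,\cdot\,]$ for projection onto $[0,1]$.

At every state, the optimal probability of action $1$ is $[f(\bar\mu)+b^1]$. The map $H_1$ preserves $\mathcal V$ and sends $(b^1,b^2)$ to $(g(\bar\mu)+b^2,\,h(\bar\mu))$. Equilibria therefore correspond to solutions of

$$u_t=[f(u_{t-1})+g(u_t)+h(u_{t+1})],$$

where $u_t$ is the probability of action $1$. If there is an initial time $0$, then $u_{-1}=\bar\mu_0$. If there is a last time $T$, the last two equations are replaced by

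$$u_{T-1}=[f(u_{T-2})+g(u_{T-1})+b^2],\qquad u_T=[f(u_{T-1})+b^1].$$

Let $s(u)=[2u-\frac12]$. Its fixed points are $0,\frac12,1$, and it is constant near $0$ and near $1$.

**History: $f=s$, $g=h=0$.** The forward equilibrium is unique. For small $\varepsilon$, an $\varepsilon$-flow with $\bar\mu_0\in\{0,1\}$ keeps $u_t$ near $\bar\mu_0$ until time $T-2$, so there is no approximate turnpike. The continuum required by Theorem 1 is the arc of TRMFEs with $u_t=\frac12+2^t\tau$ for $t\le-3$, where $|\tau|\le1$.

**Expectations: $h=s$, $f=g=0$.** The TRMFE is unique. A terminal value with $b^2\in\{0,1\}$ keeps $u_t$ near $b^2$ for all $t<T$, so again there is no approximate turnpike. The continuum now consists of the forward equilibria $u_t=\frac12+2^{-t}\tau$, where $|\tau|\le\frac12$.

These two examples show that neither hypothesis of Theorem 1 can be dropped, even if the other is strengthened to uniqueness.

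**Averaging: $f(u)=h(u)=u/2$, $g=0$.** Solutions are affine in $t$, and hence constant on half-lines. The forward equilibrium is $u_t\equiv\bar\mu_0$. For $t\le-2$, the TRMFE equals the unique root of $u=[u/2+b^2]$. Both problems are therefore uniquely solvable.

However, the data $(\bar\mu_0,b^2)=(0,0)$ force $u_t=0$ for $t<T$, while the data $(1,\frac12)$ force $u_t=1$. No stationary MFE is an exact turnpike. This shows that the errors in Theorem 1, the component in Theorem 2, and hyperbolicity in Theorem 4 are all needed.

**Repeated coordination: $g=s$, $f=h=0$.** Here $\mathcal E\cong\{0,\frac12,1\}^{\mathbb Z}$. Both problems are determinate and have uncountably many solutions. Theorems 1 and 2 give a stationary turnpike in a game with three stationary MFEs.

## 5 The Index of a Block

Define

$$H_0(w)(x)=\operatorname*{argmin}_u\Big\{Q_{\mu,v}(x,u)+\tfrac12\|u-\pi(\cdot\mid x)\|_2^2\Big\}.$$

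This map is continuous. By convexity, $H_0(w)=\pi$ exactly when $w$ is optimal.

**Convention 1.** Sections 5 and 6 use only two facts. The three factors of $Z$ are compact convex subsets of normed spaces, and $H_2,H_0,H_1$ are continuous maps from $Z$ to these factors. We allow infinite dimension for the sake of Section 9.

A *Schauder map* sends a compact convex set continuously into a finite-dimensional compact convex subset, and moves every point by less than a prescribed amount. Such maps always exist. In finite dimension one can take the identity.

We use the fixed point index [22]. Let $\Gamma$ be a continuous self-map of a nonempty compact convex set. Each clopen (open and closed) subset $S$ of its fixed point set has an integer index, with the following properties.

- It is additive, equals $0$ on the empty set, and equals $1$ on the whole fixed point set.
- It is multiplicative under products of maps.
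- It is constant on the slices of a clopen subset of $\{(w,s):\Gamma_s(w)=w\}$, for any homotopy $\Gamma_s$.
- It is unchanged by restriction to a compact convex subset containing the image of $\Gamma$.
- In finite dimension, it is the Brouwer degree of $w-\Gamma(\operatorname{ret}w)$ near $S$, where $\operatorname{ret}$ retracts a neighborhood onto the convex set.

The *links* of a finite interval $I$ are its *inner links* $(t,t+1)$ and its *closing link* $(\max I,\min I)$. A *rule* for a link $(t,t')$ is a continuous map $R:Z^I\to D$. It is satisfied when $(\mu_{t'},v_t)=R(w)$. The *exact rule* is $H(w_t,w_{t'})$. A constant rule on the closing link prescribes the data.

A *system* assigns a rule to every link. It defines a self-map $\Gamma$ of $Z^I$, which replaces each $(\mu_{t'},v_t)$ by the value of its rule and each $\pi_t$ by $H_0(w_t)$. The fixed points are the sequences of optimal stages that satisfy all the rules.

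A *block* is a finite interval with rules on its inner links only, depending only on its own stages. Its *solution set* consists of the sequences of optimal stages satisfying these rules. For a clopen subset $S$ of the solution set, let $\iota(S)$ be the index of the fixed points in $S$ when the closing link has a constant rule. By homotopy, $\iota(S)$ does not depend on the constant.

**Lemma 1.** Suppose that a system contains disjoint blocks $B_1,\dots,B_q$, and let $S_j$ be clopen in the solution set of $B_j$. Whatever the other rules are, the fixed points with $w|_{B_j}\in S_j$ for all $j$ have index $\prod_j\iota(S_j)$.

*Proof.* Deform linearly to a constant the rule of every link that is not an inner link of some $B_j$. Throughout the deformation, each fixed point restricts to a solution of each block. The conditions $w|_{B_j}\in S_j$ therefore define a clopen set. At the end, $\Gamma$ is the product of the maps of the blocks and of one-stage maps, and each one-stage map has total index $1$. ∎

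**Lemma 2.** Let $L$ be prime, and let a continuous map $\Gamma:Z^L\to Z^L$ commute with cyclic rotation. Let $S$ be a rotation-invariant clopen set of fixed points that contains no constant sequence. Then $L$ divides the index of $S$.

*Proof.* Choose an invariant open neighborhood of $S$ whose closure contains no other fixed point and no constant sequence. Composing $\Gamma$ with the same sufficiently fine Schauder map at each site preserves the symmetry and the index on this neighborhood. We may therefore assume $Z\subset\mathbb R^N$.

The index is then the degree of an equivariant map $E$ on a bounded invariant open set $W\subset\mathbb R^{NL}$ whose closure contains no constant sequence. By approximating and averaging, we may take $E$ smooth.

Since $L$ is prime, rotation acts freely on $\overline W$. Symmetrizing vector-valued bump functions thus gives finitely many smooth equivariant maps $h_j$ whose values span $\mathbb R^{NL}$ at every point of $\overline W$. By Sard's theorem, $0$ is a regular value of $E+\sum_j s_jh_j$ on $W$ for almost every $s$. For small $s$ the degree is unchanged. The zeros form orbits of size $L$, and the Jacobians along an orbit are conjugate, so they have the same sign. ∎

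## 6 Approximate Turnpikes under Determinacy

Determinacy enters only through the next lemma. It says that a small change of one rule splits the solutions into finitely many clopen pieces, on each of which the central stage is almost constant.

**Lemma 3.** Suppose that both problems are determinate, and let $\varepsilon,\gamma>0$. There is a block on some interval $[-M,M]$, $M\geq1$, with the following properties.

1. All its rules are exact except the rule $J$ of the link $(-1,0)$, which satisfies $|J(w)-H(w_{-1},w_0)|<\varepsilon/2$ for all $w$.
2. Its solution set has a finite clopen partition $S_1,\dots,S_k$ such that each $P_i:=\{w_0:w\in S_i\}$ has diameter at most $\gamma$.

*Proof.* Let $q:D\to D'$ be a Schauder map that moves points by less than $\varepsilon/4$. Let $d=\dim D'$, and let $\mathbb L$ be the linear space parallel to $D'$. Define

$$Y=\bigcup_{(\mu,v)\in D'}\mathcal B(v)\times\mathcal F(\mu)\subset Z^{\mathbb Z}.$$

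This set is compact. Its elements satisfy every equilibrium equation except possibly that of the link $(-1,0)$.

The map $w\mapsto(\mu_0,v_{-1})$ from $Y$ to $D'$ has totally disconnected fibers. A continuous map between compact metric spaces with such fibers cannot lower dimension [20, Theorem VI 7]. Hence $\dim Y\le d$. That is, $Y$ has arbitrarily fine finite open covers in which each point belongs to at most $d+1$ sets.

Let $D'$ contain the relative closed ball with center $z^\circ$ and radius $r_0>0$. Choose $\eta\in(0,1)$ with $\eta\operatorname{diam}D<\varepsilon/4$, and put

$$H^\eta(w)=(1-\eta)\,q\big(H(w_{-1},w_0)\big)+\eta z^\circ,\qquad F(w)=(\mu_0,v_{-1})-H^\eta(w).$$

Then $F$ maps $Y$ into $\mathbb L$. Take a cover $(O_j)$ as above, so fine that on each $O_j$ the map $F$ varies by less than $\eta r_0/2$ and $w_0$ varies by less than $\gamma/2$. Let $(\phi_j)$ be a subordinate partition of unity.

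Choose $y_j\in\mathbb L$ within $\eta r_0/2$ of a value of $F$ on $O_j$, in such a way that any $d+1$ or fewer of the $y_j$ are affinely independent. Then $\tilde F=\sum_j\phi_jy_j$ satisfies $|F-\tilde F|\le\eta r_0$.

At each point, at most $d+1$ of the $\phi_j$ are nonzero. For each such set of indices, at most one convex combination of the $y_j$ vanishes. The vector $(\phi_j)_j$ therefore takes finitely many values on $\tilde F^{-1}(0)$. Its level sets split $\tilde F^{-1}(0)$ into disjoint compact sets $W_1,\dots,W_k$, each contained in some $O_j$.

By Tietze's theorem, extend $F-\tilde F$ to a continuous map $G:Z^{\mathbb Z}\to\mathbb L$ with $|G|\le\eta r_0$. Then

$$J^0:=H^\eta+G=(1-\eta)\,q\circ H+\eta\,(z^\circ+G/\eta)$$

takes values in $D'$ and differs from $H(w_{-1},w_0)$ by less than $\varepsilon/2$. On $Y$, the equation $(\mu_0,v_{-1})=J^0(w)$ is equivalent to $\tilde F(w)=0$.

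Choose disjoint open sets $U_i\supset W_i$ that depend on finitely many coordinates and on which $w_0$ varies by at most $\gamma$. For each $M$, let $J$ be $J^0$ evaluated on the padded sequence. For large $M$, every solution of the resulting block lies in $\bigcup_iU_i$. Otherwise, a limit of solutions as $M\to\infty$ would be a point of $Y$ with $\tilde F=0$ outside $\bigcup_iU_i$. The nonempty intersections of the $U_i$ with the solution set form the required partition. ∎

**Proof of Theorem 1.** Fix $\varepsilon>0$. Choose $\gamma>0$ so that moving the arguments of $e$ by at most $\gamma$ changes $e$ by at most $\varepsilon/2$. Take the block of Lemma 3. Call $i$ *essential* if $\iota(S_i)\ne0$. Essential indices exist because $\sum_i\iota(S_i)=1$.

For optimal stages, write $w\leadsto w'$ if some $\varepsilon$-flow with at least one link starts at $w$ and ends at $w'$. Mutual reachability partitions $\{w:w\leadsto w\}$ into *classes*. Each class is relatively open in the set of optimal stages, because the inequalities defining an $\varepsilon$-flow are strict.

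*Step 1: the essential pieces lie in one class.* Let $i,j$ be essential. Join two copies of the block by an exact link, and give the closing link a constant rule. By Lemma 1, there is an $(\varepsilon/2)$-flow that passes through $P_i$ and later through $P_j$. Replacing these two stages by arbitrary $w\in P_i$ and $w'\in P_j$ shows that $w\leadsto w'$. Hence one class $C$ contains $P_i$ for every essential $i$.

*Step 2: the class $C$ contains a stationary MFE.* Take an interval that contains $[-M,M]$ and whose cardinality $L$ is prime. For $s\in[0,1]$, give the link $(-1,0)$ the rule $(1-s)H+sJ$. Give every other link, including the closing link, the exact rule.

Each fixed point is a periodic $(\varepsilon/2)$-flow, so all its stages lie in one class. The classes are open and disjoint. The fixed points lying in $C$ therefore form a clopen set along the homotopy, and their index is independent of $s$.

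At $s=1$, each fixed point restricts to an element of some $S_i$. Suppose that two fixed points $w,w'$ restrict to the same $S_i$. Then

$$|e(w_{-1},w'_0)|<\varepsilon\quad\text{and}\quad|e(w'_{-1},w_0)|<\varepsilon,$$

so they lie in the same class. The fixed points in $C$ are thus those that restrict to certain of the sets $S_i$, and these include all the essential ones. By Lemma 1, their index is $\sum_i\iota(S_i)=1$.

At $s=0$, the system commutes with rotation, and the fixed points in $C$ form an invariant clopen set of index $1$. By Lemma 2, one of them is constant. This gives a stationary MFE $w^*_\varepsilon\in C$.

*Step 3: connecting the data.* Fix an essential $i$ and a stage $\bar w\in P_i$. For any data, Lemma 1 gives an $(\varepsilon/2)$-flow on $[-M,M]$ with these data and with $w_0\in P_i$. Replacing $w_0$ by $\bar w$ gives an $\varepsilon$-flow.

At this stage, insert a fixed $\varepsilon$-flow from $\bar w$ to $w^*_\varepsilon$, then any number of copies of $w^*_\varepsilon$, and then a fixed $\varepsilon$-flow back to $\bar w$. This proves the property in Definition 3(a) for this $\varepsilon$, with $m$ independent of the data.

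Finally, let $w^*$ be a limit point of $w^*_\varepsilon$ as $\varepsilon\to0$. It is a stationary MFE. Along the corresponding subsequence, replacing the copies of $w^*_\varepsilon$ by $w^*$ changes the residuals by a vanishing amount. Hence $w^*$ is an approximate turnpike. ∎

## 7 Exact Turnpikes

In this section $Z$ is finite-dimensional. We require the property in Definition 3(b) for every continuous closing rule, which also justifies Remark 2.

### 7.1 An integer-valued measure on entire equilibria

Let $\Sigma_I$ be the set of equilibria on a finite interval $I$. It is the solution set of the block with exact rules. A clopen set $S\subset\Sigma_I$ *represents* the clopen set $\{w\in\mathcal E:w|_I\in S\}$.

By compactness, every clopen subset of $\mathcal E$ has a representative. Also by compactness, two representatives of the same set have the same preimage in $\Sigma_{I'}$ for a large interval $I'$. By Lemma 1, passing to this preimage preserves $\iota$. We can therefore define

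$$\nu(K)=\iota(S)\quad\text{for any representative }S\text{ of }K .$$

The function $\nu$ is integer-valued, finitely additive and shift-invariant, and $\nu(\mathcal E)=1$.

Fix a clopen partition $K_1,\dots,K_k$ of $\mathcal E$. For large $M$, it is represented by a clopen partition of $\Sigma_{[-M,M]}$. This assigns a *color* in $\{1,\dots,k\}$ to each time of an equilibrium at distance at least $M$ from its ends.

For a word $\mathsf x=\mathsf x_1\cdots\mathsf x_\ell$ of colors, put $\nu(\mathsf x)=\nu\big(\bigcap_t\sigma^{-t}K_{\mathsf x_t}\big)$. The empty word has value $1$. The number $\nu(\mathsf x)$ equals $\iota$ of the set of equilibria on $[1-M,\ell+M]$ with these colors. Lemma 1, applied to two adjacent blocks, gives

$$\sum_{|\mathsf s|=2M}\nu(\mathsf x\,\mathsf s\,\mathsf y)=\nu(\mathsf x)\,\nu(\mathsf y). \tag{2}$$

**Lemma 4.** The matrix $\big(\nu(\mathsf x\mathsf y)\big)_{\mathsf x,\mathsf y}$, indexed by all words, has finite rank.

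*Proof.* We write $\nu$ as an integral and factor it through a finite-dimensional cohomology space.

*Smoothing.* Embed $Z$ in $\mathbb R^N$ with $N$ even. Then embed its unit neighborhood isometrically in a large flat $N$-torus $\mathbb T$. Let $\operatorname{ret}:\mathbb T\to Z$ be a retraction, which exists by Tietze's theorem and convexity. Put

$$g(w_-,w,w_+)=\big(H_2(\operatorname{ret}w_-),\,H_0(\operatorname{ret}w),\,H_1(\operatorname{ret}w_+)\big).$$

The entire equilibria are the solutions in $\mathbb T^{\mathbb Z}$ of $w_t=g(w_{t-1},w_t,w_{t+1})$.

Choose $n$ so that the restrictions of the $K_j$ to $[-n,n]$ are disjoint. Choose open neighborhoods $U_j\subset\mathbb T^{[-n,n]}$ of these restrictions with disjoint closures, and smooth functions $\chi_i$ equal to $\delta_{ij}$ on $U_j$.

By compactness, after enlarging $M\geq n$ there is $\delta\in(0,\frac13)$ with the following property:

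$$\operatorname{dist}\big(w_t,g(w_{t-1},w_t,w_{t+1})\big)\le3\delta\ \text{ for all }|t|<M\quad\Longrightarrow\quad w|_{[-n,n]}\in\bigcup_jU_j. \tag{3}$$

We use the $U_j$ to define colors. Let $\tilde g$ be smooth and uniformly within $\delta$ of $g$. Let $\omega$ be a smooth $N$-form on $\mathbb T$ with integral $1$, supported in the open $\delta$-ball about $0$. Set

$$E_t=w_t-\tilde g(w_{t-1},w_t,w_{t+1}),\qquad \omega_t=E_t^*\omega .$$

The forms $\omega_t$ are closed and of even degree.

*The integral.* Place a word $\mathsf x$ on $[a,b]$ and let $I=[a-M,b+M]$. Freeze the two stages adjacent to $I$ at a fixed point of $Z$. We claim that

$$\nu(\mathsf x)=\int_{\mathbb T^I}\ \prod_{t=a}^b\chi_{\mathsf x_t}(\sigma^tw)\ \bigwedge_{t\in I}\omega_t. \tag{4}$$

The set $\{\max_{t\in I}|E_t|\le2\delta\}$ lies in a Euclidean chart around $Z^I$. By (3), the colors on $[a,b]$ are defined and locally constant there. Let $W$ be the part of $\{\max_t|E_t|<2\delta\}$ with colors $\mathsf x$. On $\partial W$ we have $\max_t|E_t|=2\delta$.

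By the integral formula for the degree, the right side of (4) is the degree of $(E_t)_t$ on $W$. The linear homotopy from $\tilde g$ to $g$ has no zero on $\partial W$. At its end, the zeros in $W$ are all the equilibria on $I$ that have the frozen data and the colors $\mathsf x$. Their index is $\nu(\mathsf x)$, which proves (4).

*Factorization.* Let $\mathsf x$ and $\mathsf y$ have length at least $3$, and place them on $[a,0]$ and $[1,b]$. Let $B=[-M-1,M+1]$ and define

$$\Theta=\bigwedge_{|t|\le M}\omega_t,\qquad G=\{w\in\mathbb T^B:|E_t|<2\delta\text{ for }|t|\le M\}.$$

Then $\Theta$ is closed and has compact support in the open set $G$.

Let $\alpha_{\mathsf x}$ be the form on $\mathbb T^B$ obtained by integrating

$$\prod_{t=a}^0\chi_{\mathsf x_t}(\sigma^tw)\ \bigwedge_{t=a-M}^{-M-1}\omega_t \tag{5}$$

over the variables to the left of $B$. Over $G$, wherever the wedge product in (5) is nonzero, (3) shows that all the factors $\chi$ are locally constant. So (5) is closed over $G$, and $\alpha_{\mathsf x}$ is closed on $G$.

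Define $\alpha'_{\mathsf y}$ in the same way, using the colors on $[1,b]$, the forms $\omega_t$ with $t\ge M+1$, and the variables to the right of $B$. All degrees and fiber dimensions are even, so (4) and Fubini's theorem give

$$\nu(\mathsf x\mathsf y)=\int_G\alpha_{\mathsf x}\wedge\Theta\wedge\alpha'_{\mathsf y}.$$

Cover $\operatorname{supp}\Theta$ by finitely many small balls in $G$. Their union $G'$ has finite-dimensional de Rham cohomology, and it does not depend on the words. If a linear combination of the $\alpha_{\mathsf x}$ is exact on $G'$, Stokes' theorem shows that the same combination of the numbers $\nu(\mathsf x\mathsf y)$ vanishes for every such $\mathsf y$.

Thus the submatrix indexed by words of length at least $3$ has finite rank. Only finitely many rows and columns remain. ∎

**Lemma 5.** Some $K_i$ is an exact turnpike.

*Proof.* Let $\mathcal W$ be the span of the functions $f_{\mathsf x}:\mathsf y\mapsto\nu(\mathsf x\mathsf y)$. By Lemma 4, it has finite dimension $R$. The formula $(\mathsf M_if)(\mathsf y)=f(i\mathsf y)$ defines operators on $\mathcal W$, because $\mathsf M_if_{\mathsf x}=f_{\mathsf xi}$.

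Put $\mathsf M=\sum_i\mathsf M_i$. Additivity, shift invariance and (2) give

$$\mathsf Mf_\emptyset=f_\emptyset\neq0,\qquad \mathsf M^{2M}f_{\mathsf x}=\nu(\mathsf x)f_\emptyset .$$

So $1$ is an algebraically simple eigenvalue of $\mathsf M$, and all other eigenvalues vanish. Hence $\sum_i\operatorname{tr}\mathsf M_i=1$, and some $\mathsf M_i$ is not nilpotent.

Finitely many $f_{\mathsf x}$ span $\mathcal W$, and finitely many evaluations separate its elements. Therefore, for some words $\mathsf x,\mathsf y$, the sequence

$$a_j=\nu(\mathsf x\,i^j\,\mathsf y)=(\mathsf M_i^jf_{\mathsf x})(\mathsf y)$$

is not eventually zero. By the Cayley–Hamilton theorem, it cannot have $R$ consecutive zeros.

For large $T$, choose $j$ with $a_j\neq0$ and

$$0\le T+1-\big(|\mathsf x|+j+|\mathsf y|+2M\big)<R.$$

For any closing rule, Lemma 1 gives an equilibrium on $\{0,\dots,T\}$ whose colors contain the word $\mathsf x\,i^j\,\mathsf y$. It has color $i$ at all times outside two boundary layers of bounded length.

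By compactness, if $t$ has color $i$ and both $t$ and $T-t$ are large, then $\sigma^tw$ is close to $K_i$. ∎

### 7.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The compact metric space $\mathcal E$ has countably many clopen subsets. Take a refining sequence of finite clopen partitions such that each clopen set is eventually a union of cells.

By Lemma 5, every partition has a cell that is an exact turnpike. Any cell containing an exact turnpike is again one. König's lemma therefore gives a nested sequence of such cells. Their intersection $K$ is a connected component of $\mathcal E$. Every neighborhood of $K$ contains one of these cells, so $K$ is an exact turnpike.

Center the equilibria of Definition 3(b) at their midpoints, and let $\varepsilon\to0$ and $T-2m\to\infty$. A limit point has its whole $\sigma$-orbit in $K$. The component $\sigma K$ therefore meets $K$, so $\sigma K=K$.

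If $\mathcal E$ is totally disconnected, then $K$ is a single shift-invariant sequence, that is, a stationary MFE. ∎

**Proof of Theorem 3.** Suppose first that two disjoint clopen sets have nonzero $\nu$. Represent them by disjoint clopen sets $S,S'\subset\Sigma_I$, and let $L=|I|$.

By Lemma 1, every pattern of $S$ and $S'$ on $\lfloor T/L\rfloor$ consecutive translates of $I$ is realized by an equilibrium with the given data. Anchoring the pattern at either end and letting $T\to\infty$ realizes every infinite pattern in $\mathcal F(\mu)$ and in $\mathcal B(v)$. This is the first alternative.

Otherwise, exactly one cell of each finite clopen partition has nonzero $\nu$, and its value is $1$. The sets with $\nu=1$ are then closed under finite intersections and shifts. Their intersection is a shift-invariant component $K$.

Choose such sets $K^j$ decreasing to $K$, with representatives $S^j\subset\Sigma_{[-M_j,M_j]}$ and $M_j\uparrow\infty$. On $\{0,\dots,T\}$, impose the finitely many conditions

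$$(\sigma^tw)|_{[-M_j,M_j]}\in S^j\quad\text{whenever }M_j\le t\le T-M_j.$$

They represent a set with $\nu=1$. By Lemma 1, for every closing rule some equilibrium satisfies them.

As $t$ and $T-t$ tend to infinity, every limit point of $\sigma^tw$ lies in all the $K^j$. Hence $K$ is an exact turnpike. Letting $T\to\infty$ with either end fixed gives the equilibria of the second alternative. ∎

## 8 Uniqueness in Both Directions

**Proof of Theorem 4.** Translate $z^*$ to $0$. By hyperbolicity, the matrix pencil of the linearized equations is regular and has no eigenvalue on the unit circle. Put it in Weierstrass normal form, and separate the eigenvalues inside the circle from the others, including $\infty$. This gives linear coordinates $z=(\xi,\eta)$ in which the equilibrium equations near $0$ read

$$\xi_{t+1}=\Lambda_1\xi_t+h_1(z_t,z_{t+1}),\qquad \eta_t=\Lambda_2\eta_{t+1}+h_2(z_t,z_{t+1}). \tag{6}$$

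Here $\Lambda_1,\Lambda_2$ have spectral radii less than $1$. The maps $h_1,h_2$ are $C^1$ and vanish at $0$ together with their derivatives.

Choose norms with $\|\Lambda_1\|,\|\Lambda_2\|<1$, and use maximum norms on products. There are $\delta>0$ and $\theta\in(0,1)$ such that the closed $\delta$-ball lies in $D$ and the right sides of (6) are $\theta$-Lipschitz when $z_t,z_{t+1}$ lie in it.

An equilibrium in this ball satisfies $|z_t|\le\theta\max\{|z_{t-1}|,|z_t|,|z_{t+1}|\}$ at interior times. Iterating gives

$$|z_s|\le\delta\ \text{ for all }|s-t|\le j\quad\Longrightarrow\quad|z_t|\le\theta^j\delta. \tag{7}$$

Apply the contraction principle to (6) on bounded sequences. For each $|\xi_0|\le\delta$, there is a unique forward equilibrium in the ball with this $\xi_0$, and it depends continuously on $\xi_0$. The resulting map $\xi_0\mapsto\mu_0$ is injective, because each $\mathcal F(\mu)$ is a singleton. Hence $\dim\xi\le\dim\mathcal P(X)$.

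The same argument for TRMFEs, with the map $\eta_{-1}\mapsto v_{-1}$, gives $\dim\eta\le\dim\mathcal V$. Since $\dim\xi+\dim\eta=\dim D$, both inequalities are equalities. By invariance of domain, the images of the two maps contain neighborhoods of $\mu^*$ and $v^*$.

Consider an entire equilibrium with $z_0$ sufficiently close to $z^*$. By uniqueness, its future and its past are the solutions just constructed, so it stays in the ball. By (7), it is constant and equal to $z^*$. Thus $z^*$ is an isolated point of $\mathcal E$.

On the other hand, $\mathcal E$ is connected. Indeed, $w\mapsto\mu_0$ is a continuous bijection from the compact set of all forward equilibria onto $\mathcal P(X)$, so that set is connected. Consequently, the elements of $Z^{\mathbb Z}$ that are equilibria on $[-n,\infty)$ form a connected compact set. These sets decrease to $\mathcal E$.

It follows that $\mathcal E=\{z^*\}$. By compactness, there is $m$ such that every equilibrium on $[t-m,t+m]$ has $|z_t|\le\delta$. Estimate (7) with $j=\min\{t,T-t\}-m$ gives the stated bound when $j\geq0$. The remaining times are covered by enlarging $C$. ∎

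## 9 Continuous Time

**Proof of Theorem 5.** Fix a step $\tau>0$. Let $\Pi$ be the set of paths $m:[0,\tau]\to\mathcal P(\mathbb T^d)$ with

$$W_1(m_s,m_t)\le (C_f/r)|t-s|+\sqrt{2d\,|t-s|}.$$

The sets $\mathcal P(\mathbb T^d)$, $\Pi$ and $\mathcal V$ are compact convex subsets of normed spaces.

Given a stage $w=(\mu,m,v)$, let $u$ be the unique viscosity solution of the first equation of (1) with $u_\tau=v$. Comparison with constants and with spatial translates shows that $u_t\in\mathcal V$. Let $H_0(w)$ be the solution of the second equation with this $u$ and with initial law $\mu$. It belongs to $\Pi$ because the drift is bounded by $C_f/r$. Put $H_1(w)=u_0$ and $H_2(w)=m_\tau$.

These maps are continuous. Convergence of stages gives uniform convergence of $u$, by comparison. Interior parabolic estimates then give locally uniform convergence of $Du$ on $[0,\tau)\times\mathbb T^d$. Uniqueness for the Fokker–Planck equation with bounded drift identifies the limit of $H_0$.

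Stages with $H_0(w)=m$ are exactly the solutions of (1) on $[0,\tau]$, and $e$ measures the jump between consecutive pieces. The sets $\mathcal F(\mu)$ and $\mathcal B(v)$ are therefore the solution sets of the two continuous-time problems. By Convention 1, the proof of Theorem 1 applies. For $\tau=1/j$, it gives a $(1/j)$-periodic solution $w^j$ that is an approximate turnpike.

Each $w^j$ is $1$-periodic. The $1$-periodic solutions form a compact set, by the construction above with $\tau=1$. A subsequence of $(w^j)$ thus converges uniformly to a solution. This limit is stationary because the periods tend to $0$.

Given $\varepsilon$, choose $j$ so that $w^j$ is within $\varepsilon/4$ of this stationary solution. For given data, take an $\varepsilon/(4j+4)$-flow with step $1/j$ as in Definition 3(a), of a fixed length independent of the data. Cut it at an endpoint of a stage equal to $w^j$, and insert the stationary solution for whatever time is needed to reach the horizon $T$.

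This adds two jumps, each smaller than $\varepsilon/4$. Any unit interval contains at most $2(j+1)$ other jumps, whose sizes sum to less than $\varepsilon/2$. The theorem follows, with $T_0$ equal to the length of the original flow. ∎
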